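# The algebraic degree of degenerate spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrahedron with non-empty interior contains rational points. One with empty interior may contain none, even if it is defined over $\mathbb Q$. We determine, up to a factor $2^{O(n)}$, the worst-case degree of the smallest number field containing a solution of a feasible rational linear matrix inequality of size $m$ in $n$ variables, for $m\ge 64\sqrt n$.

For all such $n$ and $m$, we construct an inequality with exactly one solution. This solution has degree $d\ge (m/(64\sqrt n))^n$ and Galois group $\mathfrak S_d$. Conversely, a solution of degree at most $(12m/\sqrt n)^n$ always exists. Thus feasibility alone attains the algebraic degree of generic semidefinite optimization, with the same number of variables and a constant factor in the matrix size. It follows that the degree bound for the symbolic homotopy of Henrion, Naldi and Safey El Din is optimal up to a factor $m^2\,2^{O(n)}$. We do not bound the bit size of the examples.

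**Keywords:** Semidefinite programming, Algebraic degree, Weak feasibility, Lyapunov equation

## 1. Introduction

Consider rational symmetric $m\times m$ matrices $A_0,\dots,A_n$ and the linear matrix inequality (LMI)

$$A(x):=A_0+x_1A_1+\dots+x_nA_n\succeq 0. \tag{1.1}$$

Its solution set is the spectrahedron $\mathscr S(A)\subset\mathbb R^n$. Whatever the objective function, an exact algorithm for semidefinite programming (SDP) that returns a solution must write down a point of $\mathscr S(A)$. The *degree* of a point $x$ with algebraic coordinates is $\deg x:=[\mathbb Q(x):\mathbb Q]$. This article studies

$$\varphi(n,m):=\max_{A\,:\,\mathscr S(A)\ne\emptyset}\ \ \min_{x\in\mathscr S(A)}\ \deg x ,$$

where $A$ ranges over the pencils (1.1) and $x$ over algebraic points. The inner minimum is $1$ unless $\mathscr S(A)$ is *degenerate*, meaning that it has empty interior.

Henrion, Naldi and Safey El Din [10] handle degenerate spectrahedra by passing to $A+\varepsilon B$, with $B\succ0$ generic. They compute a curve containing the perturbed minimizers of a generic linear function, and take its limit as $\varepsilon\to0$. Their degree bound for this curve is a multilinear Bézout number, of the same kind as for a generic optimization problem.

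One could suspect that degrees of this size are created by the perturbation. Indeed, the equations satisfied by a degenerate spectrahedron are overdetermined, and all Galois conjugates of its points must satisfy them. We show that such degrees are nevertheless forced by the feasible set.

### 1.1. State of the art

For generic data, a minimizer of rank $r$ has degree at most $\delta(n,m,r)$, the algebraic degree of SDP introduced by Nie, Ranestad and Sturmfels [16]. Fawzi and Safey El Din [6] showed that this number can be $2^{\Omega(m^2)}$ when $n$ is of order $m^2$. Generic feasible spectrahedra have interior points, so they do not themselves give lower bounds on $\varphi$. Exact algorithms appear in [17, 9, 10], and a symbolic-numeric method for degenerate instances appears in [13].

The most familiar spectrahedron without rational points is $\{\sqrt2\}$, defined by two blocks of size two (see for instance [5]). Scheiderer [18] found Gram spectrahedra without rational points. They have points in the splitting field of a polynomial whose degree is that of the form. Further examples are given in [14, 4], and consequences for infeasibility certificates in [15].

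We know of no earlier determination of the growth of $\varphi$. Two elementary constructions indicate what was within reach.

- A direct sum of $n$ examples in one variable has degree at most $(m/n)^n$. Its solution lies in a tower of fields whose steps have degree at most $m$.
- The optimal primal-dual pair of a generic SDP is a one-point spectrahedron. Its number $n$ of variables is quadratic in the matrix size, so its degree is only $2^{O(n)}$.

For $n=m$, both constructions give at most $2^{O(m)}$. We obtain $\varphi(m,m)=m^{m/2}\,2^{\pm O(m)}$.

### 1.2. Outline of the main contributions

Let $n\ge1$ and $m\ge64\sqrt n$.

- We construct a rational LMI of size $m$ in $n$ variables whose only solution has degree $d\ge(m/(64\sqrt n))^n$ and Galois group $\mathfrak S_d$ (Theorem 6).
- Together with an upper bound obtained by specializing [16], this gives (Corollary 8)
$$\Big(\frac{m}{64\sqrt n}\Big)^n\le\varphi(n,m)\le\Big(\frac{12m}{\sqrt n}\Big)^n .$$
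- Every rational parametrization of this solution, and every homotopy curve over $\mathbb Q$ leading to it, has degree at least $d$. If $d\ge5$, every tower of number fields containing it has a step of degree at least $d$ (Corollary 9).

These statements concern exhibiting a feasible point. They give no lower bound for deciding feasibility.

The construction uses the solution of a Lyapunov equation, viewed as a linear pencil in the right-hand side. A trace identity forces an LMI built from this pencil to be degenerate, without introducing dual variables. The main work is to show that this very special pencil still produces as many complex solutions as a generic one (Propositions 4 and 5).

Several ingredients are borrowed. The trace identity is classical in minimum-energy control; compare [3]. Forcing equality through a vanishing inner product is the mechanism of monotone complementarity problems [12]. Lemma 3 adapts the usual parameter count for splitting types of vector bundles on the line. Galois groups were used as obstructions in optimization by Bajaj [2].

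### 1.3. General notation

We write $\mathbb S^k$ for the space of symmetric $k\times k$ matrices, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. Transposes never involve conjugation. For an integer $j$ of any sign, $\binom j2=j(j-1)/2\ge0$ and $j_+=\max(j,0)$. We repeatedly use

$$\binom{r-e}{2}=\binom r2+\binom{e+1}2-re. \tag{1.2}$$

Dimensions are those of constructible sets over $\mathbb C$. The empty set satisfies every upper bound on dimension.

## 2. Preliminaries

We use four known results.

**(a) Symmetric determinantal varieties** ([7]; see [6, App. A] for this form). For $1\le k<M$, the matrices of corank at least $k$ form a subvariety of $\mathbb P(\mathbb S^M)$ of codimension $\binom{k+1}2$ and degree

$$h(M,k)=\prod_{0\le i\le j\le k-1}\frac{M-k+i+j+1}{i+j+1}\ \ge\ \Big(\frac M{2k}\Big)^{\binom{k+1}2}. \tag{2.1}$$

The inequality holds factor by factor.

**(b) Bézout's inequality** [8, Prop. 2.3]. Let $\Gamma$ be an irreducible affine variety of dimension $\nu$. Its intersection with any number of quadrics has at most $2^\nu\deg\Gamma$ isolated points.

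**(c) Reduced bases** [11, §6.3]. The degree of $f\in\mathbb C(\lambda)^\rho$ is its order of growth at infinity. Every finitely generated $\mathbb C[\lambda]$-submodule of $\mathbb C(\lambda)^\rho$ of rank $\rho$ has a *reduced* basis $F=(f_1,\dots,f_\rho)$, that is, one whose leading coefficient vectors are linearly independent. For such a basis and for polynomials $g_p$,

$$\deg\det F=\sum_p\deg f_p,\qquad \deg\sum_p g_pf_p=\max_p\,(\deg g_p+\deg f_p).$$

**(d) The algebraic degree of SDP** [16, Thm. 7]. Let $1\le n<\binom{m+1}2$. For generic $A$ and $\ell\in\mathbb C^n$, the optimality equations

$$A(x)X=0,\qquad \langle A_i,X\rangle=\ell_i\quad(1\le i\le n),\qquad X\in\mathbb S^m, \tag{2.2}$$

have a finite number $\delta(n,m,r)$ of complex solutions with $\operatorname{rank}A(x)=r$. At these solutions $\operatorname{rank}X=m-r$. There are none unless $\binom{m-r+1}2\le n$.

The following standard lemma turns the degree of a variety into the degree of a number field.

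**Lemma 1.** *Let $G$ be a regular map from a dense Zariski open subset of $\mathbb C^\nu$ to $\mathbb C^\nu$, with both defined over $\mathbb Q$. Let $d$ be the degree of the closure $\Gamma$ of its graph. Every non-empty Euclidean open set of affine maps $\mathbb R^\nu\to\mathbb R^\nu$ contains a map $\Lambda$ with rational coefficients such that $G(z)=\Lambda(z)$ has exactly $d$ complex solutions, and $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on them as $\mathfrak S_d$.*

*Proof.* Graphs of affine maps form a dense open subset of the Grassmannian of $\nu$-planes in $\mathbb P^{2\nu}$. So a generic $\Lambda$ gives $d$ solutions.

The variety $\Gamma$ is irreducible. By Bertini's theorem, so is its generic linear section of dimension one. The monodromy group of the hyperplane sections of an irreducible complex curve is the full symmetric group [1, Ch. III, §1]. Hence the Galois group of the $d$ solutions is $\mathfrak S_d$ over $\mathbb C(\Lambda)$, and therefore also over $\mathbb Q(\Lambda)$.

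By Hilbert's irreducibility theorem, the rational specializations that preserve this group are dense in the Euclidean topology, even after removing a proper Zariski closed set [19, Ch. 3]. ∎

## 3. Lyapunov pencils

### 3.1. A trace identity

Fix $1\le k<M$. In this section, $\nu=\binom{k+1}2$ and $S=\operatorname{diag}(1,\dots,M)$. Let $V$ be an $M\times k$ matrix with rows $V_i$, and let $v$ be a vector of length $M$. For $Z\in\mathbb S^k$ and a scalar $z$, define

$$P(Z,z):=\left(\frac{V_iZV_j^T+z\,v_iv_j}{i+j}\right)_{1\le i,j\le M}.$$

This symmetric matrix is linear in $(Z,z)$ and solves the Lyapunov equation

$$SP+PS=VZV^T+z\,vv^T. \tag{3.1}$$

We put $P(Z):=P(Z,1)$. Where this matrix is invertible, we put

$$G(Z):=V^TP(Z)^{-1}V\in\mathbb S^k .$$

**Lemma 2.** *If $P(Z)$ is invertible, then*

$$\langle Z,G(Z)\rangle+v^TP(Z)^{-1}v=M(M+1). \tag{3.2}$$

*If $V$ and $v$ are real, no $v_i$ vanishes, and $Z\succeq0$, then $P(Z)\succ0$.*

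*Proof.* Multiply (3.1) by $P^{-1}$ and take traces. The left side gives $2\operatorname{tr}S=M(M+1)$. For the second claim, write $1/(i+j)=\int_0^\infty e^{-(i+j)t}dt$. For real $u\neq0$, this gives

$$u^TP(Z)u\ge\int_0^\infty\Big(\sum_iu_iv_ie^{-it}\Big)^2dt>0,$$

where $i$ is the summation index. ∎

### 3.2. Kernels of Lyapunov pencils

We need to control how often $P$ and $V^T$ have a large common kernel. We first fix $(Z,z)$ and let the other data vary.

Let $\rho\ge1$, and let $s_1,\dots,s_M$ be distinct positive numbers. For $a=(a_1,\dots,a_M)\in(\mathbb C^\rho)^M$, put

$$N(a):=\Big\{u\in\mathbb C^M:\ \sum_l u_la_l=0,\quad \sum_l\frac{a_i^Ta_l}{s_i+s_l}\,u_l=0\ \text{ for all } i\Big\}.$$

**Lemma 3.** *For integers $t\ge0$ and $j\le t$, the set of $a$ with $\dim N(a)=t$ has codimension at least $\frac{\rho(t+j)}2-\binom j2$.*

*Proof.* In the first three steps we consider only tuples in which no $a_i$ vanishes. For these, $\dim N(a)$ depends only on the point $[a]\in(\mathbb P^{\rho-1})^M$.

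*Step 1: an interpolation module.* Let $\mathcal M$ be the set of $f\in\mathbb C(\lambda)^\rho$ such that

- the finite poles of $f$ are simple and lie among the points $-s_i$, with residue in $\mathbb Ca_i$ at $-s_i$;
- $a_i^Tf(s_i)=0$ for all $i$.

This is a finitely generated $\mathbb C[\lambda]$-module of rank $\rho$. Choose a reduced basis $F=(f_1,\dots,f_\rho)$ and write $\deg f_p=-\mu_p$.

Locally at $s_i$, the module has codimension one in the regular vectors. Locally at $-s_i$, it contains them with codimension one. At every other finite point it coincides with them. Hence

$$\det F=\text{const}\cdot\prod_i\frac{\lambda-s_i}{\lambda+s_i},\qquad\text{and so}\qquad \sum_p\mu_p=0 .$$

The map $u\mapsto\sum_lu_la_l/(\lambda+s_l)$ identifies $N(a)$ with the elements of $\mathcal M$ of degree at most $-2$. By (c),

$$t=\sum_p(\mu_p-1)_+ . \tag{3.3}$$

Now consider $H(\lambda):=F(-\lambda)^TF(\lambda)$. Its residue at $-s_i$ vanishes, because $F(s_i)^Ta_i=0$. Since $H(-\lambda)^T=H(\lambda)$, it is also regular at $s_i$. Thus $H$ is a polynomial matrix, with $\deg H_{pq}\le-\mu_p-\mu_q$.

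As $\det H\neq0$, some permutation $\pi$ satisfies $\mu_p+\mu_{\pi(p)}\le0$ for all $p$. These numbers sum to zero, so they all vanish. Therefore *the multiset of the $\mu_p$ is invariant under negation*. By (3.3), only finitely many vectors $\mu$ occur for a given $t$.

*Step 2: counting parameters.* Fix such a $\mu$. Let $\mathcal X\subset(\mathbb P^{\rho-1})^M$ be the set of $[a]$ whose module has a reduced basis with degrees $-\mu_p$. Let $\mathcal F$ be the set of all these bases. Both sets are constructible. A basis determines $[a_i]$ as the left kernel of $F(s_i)$, so there is a surjection $\mathcal F\to\mathcal X$. Put

$$\sigma:=\sum_{p<q}(1-\mu_p-\mu_q)_+ .$$

By (c), the fibre through $F$ consists of the matrices $FU$, where $U$ is polynomial, $\deg U_{pq}\le\mu_p-\mu_q$ and $\det U\ne0$. By the symmetry of $\mu$, this fibre has dimension

$$\sum_{p,q}(1+\mu_p-\mu_q)_+=\sum_{p,q}(1-\mu_p-\mu_q)_+=2\sigma+\sum_p(1-2\mu_p)_+ . \tag{3.4}$$

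To bound $\dim\mathcal F$, consider the map

$$F\longmapsto\big(H,\ \ker F(s_1),\dots,\ker F(s_M)\big).$$

Each kernel is a line. The matrix $H$ is determined by its upper triangle, and its diagonal entries are even polynomials. So $H$ lies in a vector space of dimension $\sigma+\sum_p(1-\mu_p)_+$.

Suppose that $F$ and $F'$ have the same image, and put $R=F'F^{-1}$. Then $R(-\lambda)^TR(\lambda)=I$. We check that $R$ has no pole.

- At $s_i$, the matrix $F^{-1}$ has a simple pole, and the columns of its residue lie in $\ker F(s_i)=\ker F'(s_i)$. So $R$ is regular there. Exchanging $F$ and $F'$ shows the same for $R^{-1}$.
- At $-s_i$, regularity follows from $R(\lambda)=R(-\lambda)^{-T}$.
- At the other finite points, $F$ and $F'$ are regular and invertible.
- At infinity, $R$ is bounded, because $F$ and $F'$ are reduced with the same column degrees.

So $R$ is a constant orthogonal matrix, and

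$$\dim\mathcal F\le\sigma+\sum_p(1-\mu_p)_++M(\rho-1)+\binom\rho2 .$$

We subtract (3.4), using $(1-2\mu_p)_+-(1-\mu_p)_+=(-\mu_p)_+$. Since $\sum_p\mu_p=0$, we also have $\sigma=\binom\rho2+\sum_{p<q}(\mu_p+\mu_q-1)_+$. We obtain

$$\operatorname{codim}\mathcal X\ \ge\ \sum_p(\mu_p)_++\sum_{p<q}(\mu_p+\mu_q-1)_+ . \tag{3.5}$$

*Step 3: estimating (3.5).* Let $\kappa$ be the number of positive $\mu_p$, so that $\rho-2\kappa\ge0$ of them are zero. By (3.3), the first sum in (3.5) is $t+\kappa$. In the second sum, pairs of positive entries contribute $(\kappa-1)t+\binom\kappa2$. Pairs made of a positive entry and a zero contribute $(\rho-2\kappa)t$. Hence

$$\begin{aligned}\operatorname{codim}\mathcal X&\ge(\rho-\kappa)t+\binom{\kappa+1}2\\&=\frac{\rho(t+j)}2-\binom j2+\Big(\frac\rho2-\kappa\Big)(t-j)+\binom{j-\kappa}2,\end{aligned}$$

where the equality follows from (1.2). The last two terms are non-negative, as required.

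*Step 4: zero vectors.* Suppose that exactly $y$ specified vectors $a_i$ vanish. Deleting them lowers $\dim N(a)$ to $t'=t-y$. Apply the bound just proved to the remaining vectors, with $j'=\min(j,t')$. If no vector remains, that bound is non-positive and holds trivially. The total codimension is at least

$$y\rho+\frac{\rho(t'+j')}2-\binom{j'}2 .$$

We conclude because $j'\ge j-y$ and $\binom{j'}2\le\binom j2$. ∎

We return to the pencil $P$. For $1\le r\le k$, define

$$\Delta_r:=\big\{(Z,z)\ne(0,0):\ \dim\big(\ker P(Z,z)\cap\ker V^T\big)\ge r\big\}\subset\mathbb C^{\nu+1}.$$

**Proposition 4.** *For $(V,v)$ in a non-empty Zariski open set, $\dim\Delta_r\le\binom{k-r+1}2$ for all $1\le r\le k$.*

*Proof.* The group $GL_k\times GL_1$ acts by

$$(Z,z,V,v)\mapsto(gZg^T,\ \gamma^2z,\ Vg^{-1},\ v/\gamma).$$

This action preserves $P$ and $\ker V^T$. The non-zero pairs $(Z,z)$ fall into finitely many orbits. An orbit $\mathcal O$ has a representative $(I_{k-e}\oplus0_e,\ \zeta)$ with $\zeta\in\{0,1\}$, and

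$$\dim\mathcal O=\nu-\binom{e+1}2+\zeta .$$

Fix this representative and put $\rho=k-e+\zeta\ge1$. Let $a_i\in\mathbb C^\rho$ consist of the first $k-e$ entries of $V_i$, followed by $v_i$ if $\zeta=1$. Let $V'$ consist of the last $e$ columns of $V$.

If $Pu=0$ and $V^Tu=0$, then (3.1) gives $\zeta(v^Tu)^2=0$. Hence, with $s_i=i$,

$$\ker P\cap\ker V^T=N(a)\cap\ker V'^T .$$

We claim that the pairs $(V,v)$ for which this space has dimension at least $r$ form a set of codimension at least $r\rho-\binom{r-e}2$.

Stratify by $t=\dim N(a)\ge r$, and put $e'=\min(e,t-r)$. Apply Lemma 3 with $j=r-e'$. Since $t+j\ge2r$, the condition on $a$ has codimension at least $r\rho-\binom{r-e'}2$.

For fixed $a$, the restriction of $V'^T$ to $N(a)$ is an arbitrary $e\times t$ matrix. It must have rank at most $t-r$, which is a condition of codimension $r(e-e')$. Finally, by (1.2),

$$r(e-e')-\binom{r-e'}2+\binom{r-e}2=\binom{e+1}2-\binom{e'+1}2\ge0 .$$

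This proves the claim.

By equivariance, the same bound holds at every point of $\mathcal O$. The theorem on the dimension of fibres now gives, for generic $(V,v)$,

$$\dim(\Delta_r\cap\mathcal O)\le\dim\mathcal O-r\rho+\binom{r-e}2=\binom{k-r+1}2-\zeta(r-1).$$

Taking the union over the orbits finishes the proof. ∎

We call $(V,v)$ *admissible* if it has rational entries, satisfies the conclusion of Proposition 4, has $\operatorname{rank}V=k$, and has all $v_i\ne0$. Admissible pairs exist because rational points are Zariski dense.

### 3.3. The number of complex solutions

**Proposition 5.** *Let $(V,v)$ be admissible, and let $L:\mathbb S^k\times\mathbb C\to\mathbb S^k$ be a generic linear map. The equation $L(Z,1)\,G(Z)=I_k$ has exactly $h(M,k)$ complex solutions with $\det P(Z)\ne0$.*

*Proof.* Consider the cone

$$\mathcal Y:=\big\{(Z,z,Y):\ (Z,z)\ne(0,0),\ Y\in\mathbb S^k,\ \operatorname{corank}\big(P(Z,z)-VYV^T\big)\ge k\big\}.$$

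Let $\Omega\subset\mathbb C^{\nu+1}$ be the open set where $z\ne0$ and both $P$ and $V^TP^{-1}V$ are invertible. It contains $(0,1)$ by Lemma 2. We first show that the part of $\mathcal Y$ lying over the complement of $\Omega$ has dimension at most $\nu$.

Fix $(Z,z)\ne(0,0)$ and let $r=\dim(\ker P\cap\ker V^T)$. The set $\Delta_k$ is stable under scaling and has dimension at most zero, so it is empty. Thus $r<k$. Put

$$\mathcal L:=\{(V^Tu,y):\ Pu=Vy\}\subset\mathbb C^k\times\mathbb C^k .$$

Since $P$ is symmetric, $\mathcal L$ is isotropic for the standard symplectic form, so $\dim\mathcal L\le k$.

The map $u\mapsto(V^Tu,\,YV^Tu)$ sends $\ker(P-VYV^T)$ into $\mathcal L\cap\operatorname{graph}(Y)$, and its kernel has dimension $r$. If $(Z,z,Y)\in\mathcal Y$, the graph of $Y$ therefore contains a subspace of $\mathcal L$ of dimension $k-r$. Such subspaces depend on at most $r(k-r)$ parameters. Each of them prescribes $Y$ on a space of dimension $k-r$, which leaves at most $\binom{r+1}2$ parameters. So the fibre of $\mathcal Y$ over $(Z,z)$ has dimension at most

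$$r(k-r)+\binom{r+1}2=\nu-\binom{k-r+1}2 .$$

By Proposition 4, the part of $\mathcal Y$ where $r\ge1$ has dimension at most $\nu$. Where $r=0$ the fibres are finite, and the complement of $\Omega$ has dimension at most $\nu$. This proves the assertion.

Over $\Omega$, put $Q=(V^TP^{-1}V)^{-1}$. Use the basis of $\mathbb C^M$ formed by the columns of $P^{-1}VQ$ and a basis of $\ker V^T$. In this basis, the quadratic form $P-VYV^T$ becomes $(Q-Y)\oplus P'$, with $P'$ invertible. So over $\Omega$, the minors defining $\mathcal Y$ generate the ideal of the smooth graph $Y=Q(Z,z)$.

Now pass to $\mathbb P^{2\nu}$, where the graph of $L$ is a generic $\nu$-plane. It misses the part of $\mathcal Y$ outside $\Omega$, which has projective dimension at most $\nu-1$. By Bertini's theorem, it meets the remaining part transversally. Hence the linear pencil

$$P(Z,z)-V\,L(Z,z)\,V^T$$

has corank at least $k$ on a finite reduced subscheme of $\mathbb P^\nu$, contained in $\Omega$.

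The corank is exactly $k<M$ at these points. In particular the pencil never vanishes, so it embeds $\mathbb P^\nu$ linearly in $\mathbb P(\mathbb S^M)$. By (a), there are $h(M,k)$ points. Setting $z=1$, they are exactly the solutions of $L(Z,1)=G(Z)^{-1}$. ∎

## 4. Construction

### 4.1. Description

The input is a pair of integers $n\ge1$ and $m\ge64\sqrt n$.

**Step 1: parameters.** Put

$$M=\lfloor m/8\rfloor,\qquad w=\lceil 4n/M\rceil,\qquad n_0=\binom{w+1}2-1,\qquad \nu=n-n_0,\qquad \beta=\frac M{\sqrt{32n}}.$$

Then $M\ge7m/64\ge7\sqrt n$, so $\beta>1$. Moreover,

$$n_0=\frac{(w-1)(w+2)}2\le2(w-1)^2\le\frac{32n^2}{M^2}=\frac n{\beta^2}<n . \tag{4.1}$$

By Gauss's theorem on triangular numbers, $\nu=\sum_{\alpha=1}^g\binom{k_\alpha+1}2$ with $g\le3$ and $k_\alpha\ge1$. We have $k_\alpha<\sqrt{2n}<M$, and $K:=\sum_\alpha k_\alpha\le\sqrt{6n}$.

**Step 2: the pencil.** For each $\alpha$, choose an admissible pair $(V^{(\alpha)},v^{(\alpha)})$ for the sizes $(M,k_\alpha)$, with pencil $P_\alpha$. Let $\mathbb E=\bigoplus_\alpha\mathbb S^{k_\alpha}$, a space of block diagonal matrices of dimension $\nu$. For $Z=\bigoplus Z_\alpha\in\mathbb E$, we now write

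$$P(Z)=\bigoplus_\alpha P_\alpha(Z_\alpha),\qquad V=\bigoplus_\alpha V^{(\alpha)},\qquad G(Z)=V^TP(Z)^{-1}V\in\mathbb E .$$

Let $v$ be the concatenation of the vectors $v^{(\alpha)}$. Summing (3.2) over the blocks gives

$$\langle Z,G(Z)\rangle+v^TP(Z)^{-1}v=\tau,\qquad \tau:=gM(M+1). \tag{4.2}$$

Let $d$ be the degree of the closure $\Gamma$ of the graph of $G$.

**Step 3: a linear section.** Choose $\gamma>0$ that is not an eigenvalue of the differential of $G$ at $2I$. Every real affine map $\Lambda:\mathbb E\to\mathbb E$ close enough to $Z\mapsto G(2I)+\gamma(Z-2I)$ has two properties:

1. the quadratic form $\langle Z,\Lambda(Z)-\Lambda(0)\rangle$ is positive definite;
2. the equation $G(Z)=\Lambda(Z)$ has a real solution $Z^*\succ I$, by the implicit function theorem.

Among these maps, choose a rational $\Lambda$ given by Lemma 1.

**Step 4: a sum of squares.** Diagonalize the quadratic form of Step 3 over $\mathbb Q$, and write each coefficient as a sum of four rational squares. Since $4\nu\le Mw$, the resulting rational linear forms fit into an $M\times w$ matrix $T(Z)$, padded with zeros. Then

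$$\operatorname{tr}\big(T(Z)^TT(Z)\big)=\langle Z,\Lambda(Z)-\Lambda(0)\rangle . \tag{4.3}$$

**Step 5: the LMI.** The unknowns are $Z\in\mathbb E$ and $W\in\mathbb S^w$. The entry $W_{11}$ is eliminated by the affine equation

$$\operatorname{tr}W=\tau-\langle Z,\Lambda(0)\rangle . \tag{4.4}$$

This leaves $\nu+n_0=n$ variables $x$. Let $e_1$ be the first coordinate vector of $\mathbb R^w$, and set

$$A(x):=(Z-I)\ \oplus\ \begin{pmatrix}P(Z)&V\\V^T&\Lambda(Z)\end{pmatrix}\ \oplus\ \begin{pmatrix}P(Z)&0&ve_1^T\\0&I_M&T(Z)\\e_1v^T&T(Z)^T&W\end{pmatrix}. \tag{4.5}$$

The size of this pencil is at most $7M+2K+w$. Since

$$2K+w\le\big(2\sqrt6+\tfrac47+1\big)\sqrt n<7\sqrt n\le M,$$

the size is at most $8M\le m$. We add an identity block to make it exactly $m$.

**Theorem 6.** *Let $n\ge1$ and $m\ge64\sqrt n$. The pencil $A$ constructed above has rational coefficients, size $m$ and $n$ variables, and $\mathscr S(A)$ consists of one point $x^*$. This point satisfies*

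$$\deg x^*=d\ \ge\ \Big(\frac m{64\sqrt n}\Big)^n,$$

*and the normal closure of $\mathbb Q(x^*)$ has Galois group $\mathfrak S_d$ over $\mathbb Q$.*

*Proof.* We first determine $\mathscr S(A)$. If $Z\succeq I$, then $P(Z)\succ0$ by Lemma 2. By Schur complements, the second and third blocks of (4.5) are then positive semidefinite if and only if

$$E_1:=\Lambda(Z)-G(Z)\succeq0,\qquad E_2:=W-T(Z)^TT(Z)-\big(v^TP(Z)^{-1}v\big)\,e_1e_1^T\succeq0 .$$

By (4.2) and (4.3), equation (4.4) is equivalent to

$$\langle Z,E_1\rangle+\operatorname{tr}E_2=0 .$$

Since $Z\succ0$, feasibility forces $E_1=0$ and $E_2=0$. Conversely, these two equalities imply (4.4).

So $\mathscr S(A)$ is in bijection with the real solutions $Z\succeq I$ of $G(Z)=\Lambda(Z)$. It is therefore finite and non-empty. Being convex, it is a single point $x^*$, which corresponds to $Z^*$.

The equation $E_2=0$ shows that $\mathbb Q(x^*)=\mathbb Q(Z^*)$. By the choice of $\Lambda$, this field has degree $d$, and its normal closure has group $\mathfrak S_d$.

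It remains to bound $d$. Apply Proposition 5 to each block, with generic maps $L_\alpha$. In the coordinates $(Z,Y)$ of $\mathbb E\times\mathbb E$, the equations $L_\alpha(Z_\alpha,1)\,Y_\alpha=I$ are quadratic. They cut out at least $\prod_\alpha h(M,k_\alpha)$ isolated points on $\Gamma$. By (b) and (2.1),

$$d\ \ge\ 2^{-\nu}\prod_\alpha h(M,k_\alpha)\ \ge\ \prod_\alpha\Big(\frac M{4k_\alpha}\Big)^{\binom{k_\alpha+1}2}\ \ge\ \beta^{\,n-n_0}.$$

By (4.1) and the inequality $(\log\beta)/\beta^2\le1/(2e)$, we have $\beta^{n_0}\le e^{n/(2e)}$. Since $\sqrt{32}\,e^{1/(2e)}<7$, we conclude that

$$d\ge\Big(\frac M{7\sqrt n}\Big)^n\ge\Big(\frac m{64\sqrt n}\Big)^n .\qquad∎$$

### 4.2. Complexity analysis

We first prove the matching upper bound. It combines the infinitesimal deformation of [10] with the generic count of [16].

**Proposition 7.** *Let $1\le n<\binom{m+1}2$. Then $\delta(n,m,r)\le(12m/\sqrt n)^n$ for all $r$, and $\varphi(n,m)\le(12m/\sqrt n)^n$.*

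*Proof.* Put $s=m-r$. By (d), we may assume $s\le\sqrt{2n}$. After a generic change of basis, every solution of (2.2) of rank $r$ can be written uniquely as

$$X=YUY^T,\qquad Y=\begin{pmatrix}I_s\\y\end{pmatrix},\qquad y\in\mathbb C^{r\times s},\quad U\in\mathbb S^s \text{ invertible}.$$

If the last $r$ rows of $A(x)Y$ vanish, its top block equals $Y^TA(x)Y$ and is symmetric. So $A(x)Y=0$ amounts to $c=rs+\binom{s+1}2\le ms$ equations, of multidegree $(1,1,0)$ in $(x,y,U)$. The $n$ equations $\langle A_i,YUY^T\rangle=\ell_i$ have multidegree $(0,2,1)$.

This system is square, and the solutions being counted are isolated. The multihomogeneous Bézout bound is the coefficient of $t_1^nt_2^{rs}t_3^{c-rs}$ in $(t_1+t_2)^c(2t_2+t_3)^n$. Hence

$$\delta(n,m,r)\le3^n\binom cn\le\Big(\frac{3ems}n\Big)^n\le\Big(\frac{12m}{\sqrt n}\Big)^n .$$

Now let $A$ be rational and feasible, and choose a real algebraic point $\bar x\in\mathscr S(A)$. The claimed bound increases with $n$ in our range. So we may set redundant variables to zero and assume that $A_1,\dots,A_n$ are linearly independent. If no variable remains, there is nothing to prove.

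Put $\ell_i=\operatorname{tr}A_i$. Replace $A_0$ by $A_0+\varepsilon I$. Then add a separate infinitesimal $\eta_j$ to each independent entry of the data, with $1\gg\varepsilon\gg\eta_1\gg\eta_2\gg\cdots$. The new data $(\tilde A,\tilde\ell)$ are algebraically independent over $\mathbb Q$. We work in the real closure of $\mathbb F=\mathbb Q(\varepsilon,\eta_1,\eta_2,\dots)$.

The point $\bar x$ is strictly feasible for $\tilde A$. By linear independence, some $X_0$ infinitesimally close to $I$ satisfies $\langle\tilde A_i,X_0\rangle=\tilde\ell_i$ for $1\le i\le n$. By strong duality and the transfer principle, $\tilde\ell$ has a minimizer $\tilde x$ that extends to a solution of (2.2). By (d),

$$[\mathbb F(\tilde x):\mathbb F]\le\max_r\delta(n,m,r).$$

Optimality gives $\langle X_0,\tilde A(\tilde x)\rangle\le\langle X_0,\tilde A(\bar x)\rangle$. So the positive semidefinite matrix $\tilde A(\tilde x)$ is bounded over $\mathbb Q$, and hence so is $\tilde x$.

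The standard part of $\tilde x$ belongs to $\mathscr S(A)$. Its coordinates lie in the residue field of $\mathbb F(\tilde x)$, for the valuation ring of bounded elements. The residue field of $\mathbb F$ is $\mathbb Q$, and the residue degree of a finite extension is at most its degree. This proves the bound on $\varphi$. ∎

**Corollary 8.** *If $n\ge1$ and $m\ge64\sqrt n$, then*

$$\Big(\frac m{64\sqrt n}\Big)^n\le\varphi(n,m)\le\Big(\frac{12m}{\sqrt n}\Big)^n .$$

*Moreover, $\varphi(n,768m)\ge\max_r\delta(n,m,r)$ whenever $1\le n<\binom{m+1}2$.*

*Proof.* Combine Theorem 6 and Proposition 7, noting that $768=64\cdot12$. ∎

We now draw the consequences for exact algorithms.

**Corollary 9.** *Let $x^*$ and $d$ be as in Theorem 6.*

1. *If $x_i^*=q_i(t)/q_0(t)$ for all $i$, where $t$ is a root of $q\neq0$ and all polynomials have rational coefficients, then $\deg q\ge d$.*
2. *Let $\mathcal C$ be an algebraic curve in the $(\varepsilon,x)$-space, defined over $\mathbb Q$, with no component in $\{\varepsilon=0\}$. If $(0,x^*)\in\mathcal C$, then $\deg\mathcal C\ge d$.*
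3. *Let $d\ge5$, and let $\mathbb Q=\mathbb K_0\subset\dots\subset\mathbb K_l$ be number fields with $x^*\in\mathbb K_l^n$. Then $[\mathbb K_i:\mathbb K_{i-1}]\ge d$ for some $i$.*

*Proof.* (1) We have $\mathbb Q(x^*)\subset\mathbb Q(t)$.

(2) The finite set $\mathcal C\cap\{\varepsilon=0\}$ contains the $d$ conjugates of $(0,x^*)$.

(3) Suppose that all steps have degree less than $d$. Consider the Galois group of the normal closure of $\mathbb K_l$. Each of its composition factors is then a subquotient of $\mathfrak S_{d-1}$. But this group maps onto $\mathfrak S_d$, so one of its composition factors is the alternating group, of order $d!/2>(d-1)!$. ∎

**Remark 10.** Put $s=m-r$. The degree bound for the homotopy curve in [10, §3.3] is $(1+2rs)\,\theta_1$, where

$$\theta_1=\sum_i\binom c{n-i}\binom n{c+i-rs}\binom{rs}i,\qquad c\le ms+\binom{s+1}2 .$$

After a generic perturbation, only ranks with $\binom{s+1}2\le n$ occur. For these, Vandermonde's identity gives

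$$\theta_1\le2^n\binom{2ms}n\le\Big(\frac{16m}{\sqrt n}\Big)^n .$$

For $m\ge64\sqrt n$, the bound of [10] therefore exceeds the lower bound of Corollary 9(2) by a factor of at most $m^2\,1024^n$. No other deformation over $\mathbb Q$, and no choice of objective function, can save more than this factor in the worst case.

For fixed $n$, rational parametrizations of degree $\Omega(m^n)$ are unavoidable. By Corollary 9(3), the same degree appears if they are replaced by triangular sets.

## 5. Example

We illustrate the mechanism on a small instance, outside the range of the numerical estimates of Theorem 6.

**Example 11.** Take $k=1$, $M=2$, $V=(1,-1)^T$ and $v=(1,1)^T$. Writing $x$ for $Z$, we get

$$P(x)=\begin{pmatrix}\frac{1+x}2&\frac{1-x}3\\[2pt]\frac{1-x}3&\frac{1+x}4\end{pmatrix},\qquad G(x)=\frac{6(x+17)}{x^2+34x+1},\qquad v^TP(x)^{-1}v=\frac{6(17x+1)}{x^2+34x+1}.$$

Identity (3.2) reads $xG(x)+v^TP(x)^{-1}v=6$. Choose $\Lambda(x)=x$ and $T(x)=x$, so that $W=6$. The LMI is

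$$(x-1)\ \oplus\ \begin{pmatrix}P(x)&V\\V^T&x\end{pmatrix}\ \oplus\ \begin{pmatrix}P(x)&0&v\\0&1&x\\v^T&x&6\end{pmatrix}\succeq0 .$$

For $x\ge1$, the second block says $x\ge G(x)$. The third says $x^2\le xG(x)$. Hence $x=G(x)$, that is,

$$x^3+34x^2-5x-102=0 .$$

This monic cubic has one root in each of the intervals $(-35,-34)$, $(-2,-1)$ and $(1,2)$. It has no integer root, so it is irreducible over $\mathbb Q$. The spectrahedron consists of the root in $(1,2)$, which has degree three.

## References

[1] E. Arbarello, M. Cornalba, P. Griffiths, J. Harris. *Geometry of Algebraic Curves, Vol. I.* Springer, 1985.

[2] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3, 1988.

[3] J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* 52(8), 2007.

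[4] J. Capco, C. Scheiderer. Two remarks on sums of squares with rational coefficients. arXiv:1905.13282.

[5] C. S. Elder. Square-root comparison, Turnpike, and exact semidefinite feasibility. arXiv:2611.34535.

[6] H. Fawzi, M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. arXiv:1705.06996.

[7] J. Harris, L. W. Tu. On symmetric and skew-symmetric determinantal varieties. *Topology* 23, 1984.

[8] J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *Proc. STOC*, 1980.

[9] D. Henrion, S. Naldi, M. Safey El Din. Exact algorithms for linear matrix inequalities. *SIAM J. Optim.* 26, 2016.

[10] D. Henrion, S. Naldi, M. Safey El Din. Exact algorithms for semidefinite programs with degenerate feasible set. arXiv:1802.02834.

[11] T. Kailath. *Linear Systems.* Prentice-Hall, 1980.

[12] M. Kojima, S. Shindoh, S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.* 7, 1997.

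[13] V. Kolmogorov, S. Naldi, J. Zapata. Certifying solutions of degenerate semidefinite programs. arXiv:2405.13625.

[14] S. Laplagne. Facial reduction for exact polynomial sum of squares decompositions. arXiv:1810.04215.

[15] S. Naldi, R. Sinn. Conic programming: infeasibility certificates and projective geometry. arXiv:1810.11792.

[16] J. Nie, K. Ranestad, B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.* 122, 2010.

[17] L. Porkolab, L. Khachiyan. On the complexity of semidefinite programs. *J. Global Optim.* 10, 1997.

[18] C. Scheiderer. Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.* 18, 2016.

[19] J.-P. Serre. *Topics in Galois Theory.* Jones and Bartlett, 1992.
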